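# Exact Rates for Besov Approximation and Logistic Classification on Low-Dimensional Manifolds Using Convolutional Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convolutional residual networks (ConvResNets) for binary classification on a $d$-dimensional manifold in $\mathbb R^D$, when the conditional class probability lies in a Besov ball of $B^s_{p,q}$. For $s\ge d/p+1$, Liu, Chen, Zhao and Liao (2021) bounded the excess logistic risk by $n^{-s/(2s+2(s\vee d))}\log^4n$. We determine the minimax risk $\psi(n)$ up to constants, for arbitrary input distributions when $s>d/p$, and for all $s,p,q>0$ when the input density is bounded. It is $n^{-s/(s+d)}$ for $p>d/(s+d)$ and $n^{-sp/d}\log n$ for $p<d/(s+d)$, with a $q$-dependent logarithm at the transition. One Bayesian average of ConvResNets attains $\psi(n)$ without tuning. Empirical risk minimization attains $\psi(n/\log n)$, and this loss of a logarithm is unavoidable. The results rest on an approximation theorem that finds the exact order of the number of residual blocks needed for bounded Besov functions above, on and below the Sobolev embedding line.

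## 1 Introduction

Deep networks classify high-dimensional data well with far fewer samples than worst-case theory demands. A standard explanation is that the data lie on a manifold $\mathcal M\subset\mathbb R^D$ of small dimension $d$. Liu et al. (2021) made this explanation rigorous for ConvResNets. Assuming $s\ge d/p+1$, they proved two results:

- A function in $B^s_{p,q}(\mathcal M)$ is approximated uniformly within $\varepsilon$ by $O(\varepsilon^{-d/s})$ residual blocks, each with $O(D+\log(1/\varepsilon))$ layers and $O(D)$ channels.
- If $\eta(\mathbf x)=\mathbb P(y=1\mid\mathbf x)$ belongs to $B^s_{p,q}(\mathcal M)$, empirical risk minimization (ERM) has excess logistic risk $O(n^{-s/(2s+2(s\vee d))}\log^4n)$.

This exponent never exceeds $1/4$. For Hölder $\eta$ on a cube, Zhang, Shi and Zhou (2024) later found the right exponent $s/(s+d)$, with a logarithmic gap between their upper and lower bounds. Both papers require $\eta$ to be continuous, although a main attraction of Besov spaces is that they contain functions with edges and spikes.

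We treat the whole Besov scale and determine the logarithmic factors. Table 1 compares the results.

| | Class of $\eta$ | Domain | Method | Excess logistic risk |
|---|---|---|---|---|
| Liu et al. (2021) | Besov, $s\ge d/p+1$ | manifold | ConvResNet ERM | $n^{-\frac{s}{2s+2(s\vee d)}}\log^4n$ |
| Zhang, Shi and Zhou (2024) | Hölder | cube | feedforward ERM | $(\log^5n/n)^{\frac s{s+d}}$ |
| Theorems 2 and 4 | Besov, all $s,p,q$ | manifold | ConvResNet ERM | $\psi(n/\log n)$, sharp |
| Theorem 3 | Besov, all $s,p,q$ | manifold | ConvResNet average | $\psi(n)$, minimax |

*Table 1. The last two rows assume a bounded input density when $s\le d/p$.*

**Theorem (informal).** *Suppose that $s>d/p$, or that the inputs have a bounded density on $\mathcal M$. Put*
$$
\psi(n)=\begin{cases}
n^{-s/(s+d)},&p>d/(s+d),\\
n^{-s/(s+d)}(\log n)^{1+(1-p/q)_+},&p=d/(s+d),\\
n^{-sp/d}\log n,&p<d/(s+d).
\end{cases}
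$$

1. *For $s>d/p$, uniform accuracy $\varepsilon$ is reached with $O(D+\varepsilon^{-d/(2s)})$ one-layer blocks, $O(d)$ channels and weights in $[-1,1]$. The order in $\varepsilon$ is optimal.*
2. *ERM over such networks has excess risk $O(\psi(n/\log n))$. No choice of depth improves this guarantee.*
3. *The minimax excess risk has order $\psi(n)$. It is attained by an average of ConvResNets that uses no knowledge of $s,p,q,d$ or $\mathcal M$.*

The formal statements also cover approximation in $L^t$ and unbounded input densities. For unbounded densities, one boundary case retains a gap smaller than $\log n$; it is specified in Section 3.3.

**Related work.** The theory of ConvResNets goes back to Oono and Suzuki (2019). Z. Zhang et al. (2024) study overparameterized ConvResNeXts on manifolds, and Lei, Shi and Yuan (2026) study Gaussian kernels. Both place the Besov condition on the log-odds. That is a different model, which excludes regions where labels are noiseless. Alquier and Kengne (2024) analyze quasi-Bayesian networks for bounded log-odds.

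For Hölder-type class probabilities that may vanish, rates up to logarithms appear in Bos and Schmidt-Hieber (2022) for a truncated risk, in Yara and Terada (2024) for the Hellinger distance, and in Bilodeau, Foster and Roy (2023) for estimators based on covers. Goldenshluger and Lepski (2014) found that bounded functions of low smoothness have their own sparse zone in density estimation under $L^t$ loss. The logarithm in our sparse regime has a finite-alphabet counterpart in Mourtada (2025). Our averaging rule is the progressive mixture of Yang and Barron (1999) and Catoni (2004).

Using the bit extraction of Bartlett, Maiorov and Meir (1998), Yarotsky (2018) showed that depth can double approximation exponents. Siegel (2023) and Yang (2024) proved the doubled rate for feedforward networks with unrestricted weights, for Besov classes on a cube strictly above the embedding line. Above that line we follow Siegel's strategy of multilevel quantization and sparse coding. We need a version with bounded weights, so that entropy and approximation power match up to constants. We also need different approximants on and below the line.

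Section 2 fixes definitions and Section 3 states the results. Section 4 proves the approximation theorem, and Section 5 concludes. The appendices contain the statistical proofs and the technical lemmas.

## 2 Preliminaries

**Notations.** We write $a_+=\mathrm{ReLU}(a)=\max(a,0)$ and $\sigma(z)=1/(1+e^{-z})$. The map $\mathrm{clip}_{[a,b]}$ is the projection onto $[a,b]$, and $B_\omega(\mathbf c)$ is an open Euclidean ball. The symbols $c,C,\lesssim,\asymp$ refer to positive constants whose dependence is specified in Section 3.2. A dyadic cube of level $k$ is half-open and has side $2^{-k}$.

### 2.1 Low-dimensional manifolds

Let $\mathcal M\subset\mathbb R^D$ be a compact smooth $d$-dimensional submanifold without boundary, and let $\nu$ be its normalized volume. As in the proofs of Liu et al. (2021), we use an atlas of tangent projections.

Cover $\mathcal M$ by balls $B_\omega(\mathbf c_i)$ with distinct centers $\mathbf c_1,\dots,\mathbf c_I\in\mathcal M$. Let the columns of $V_i$ be an orthonormal basis of the tangent space at $\mathbf c_i$, and set
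$$
U_i=\mathcal M\cap B_{4\omega}(\mathbf c_i),\qquad \pi_i(\mathbf x)=\frac{V_i^\top(\mathbf x-\mathbf c_i)}{16\omega}+\frac12\mathbf 1 .
$$
By compactness we can fix $\omega$ so small that $\|V_i^\top(\mathbf x-\mathbf x')\|_2\ge\|\mathbf x-\mathbf x'\|_2/2$ on each $U_i$. Then $(U_i,\pi_i)$ is a chart with image in $[1/4,3/4]^d$. Fix a smooth partition of unity $\{\rho_i\}$ with $\operatorname{supp}\rho_i\subset B_\omega(\mathbf c_i)$.

### 2.2 Besov functions on a smooth manifold

Let $s>0$, $0<p,q\le\infty$ and $r=\lfloor s\rfloor+1$. For $F:\mathbb R^d\to\mathbb R$, let $w_{r,p}(F,u)=\sup_{\|\mathbf h\|_2\le u}\|\Delta^r_{\mathbf h}F\|_p$, where $\Delta^r_{\mathbf h}$ is the $r$-th difference. With the usual change for $q=\infty$, define
$$
\|F\|_{B^s_{p,q}}=\|F\|_p+\Big(\int_0^\infty\big(u^{-s}w_{r,p}(F,u)\big)^q\frac{du}u\Big)^{1/q},
\qquad
\|f\|_{B^s_{p,q}(\mathcal M)}=\sum_{i=1}^I\|(f\rho_i)\circ\pi_i^{-1}\|_{B^s_{p,q}} .
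$$
Each local function is extended by zero. For $s>d/p$, Besov functions have continuous representatives, which we always use, and other atlases give equivalent norms (Triebel, 1992). Lebesgue norms on $\mathcal M$ refer to $\nu$, and $\|\cdot\|_\infty$ is the supremum norm.

### 2.3 Convolution and residual block

For $Z\in\mathbb R^{D\times J}$ and a filter $\mathcal W\in\mathbb R^{J\times2\times J}$, put
$$
(\mathcal W*Z)_{i,j}=\sum_{k=1}^2\sum_{l=1}^J\mathcal W_{j,k,l}Z_{i+k-1,l},\qquad Z_{D+1,l}=0 .
$$
A residual block with bias $\mathbf b\in\mathbb R^J$ is the map $Z\mapsto Z+\mathrm{ReLU}(\mathcal W*Z+\mathbf 1\mathbf b^\top)$.

## 3 Theory

### 3.1 Convolutional residual neural network

The input $\mathbf x$ is padded to $[\mathbf x,\mathbf 0,\dots,\mathbf 0]\in\mathbb R^{D\times J}$ and passed through $M$ blocks. The output is an affine function of the entries of the resulting matrix. Let $\mathcal C(M,J)$ be the class of these networks with all parameters in $[-1,1]$, and put
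$$
\mathcal C(M,J,R)=\{f\in\mathcal C(M,J):\ |f|\le R\text{ on }\mathcal M\}.
$$
These are ConvResNets in the sense of Liu et al. (2021), with one layer per block, filter size two and shared biases. No sparsity is imposed. The classes increase with $M$ and $J$.

### 3.2 Approximation theory

**Assumption 1.** $\mathcal M$ is as in Section 2.1, and $\mathcal M\subset[-B,B]^D$ with $B\ge1$.

**Assumption 2.** $s>0$, $0<p,q\le\infty$ and $1\le t\le\infty$. If $t=\infty$, then $s>d/p$.

For $c_0>0$, let $\mathcal B=\{f:\|f\|_{B^s_{p,q}(\mathcal M)}\le c_0,\ \|f\|_\infty\le1\}$. Define
$$
\theta=\frac1p-\frac1t,\qquad\beta=s-d\theta,\qquad
\gamma=\begin{cases}d/s,&\beta>0,\\ \dfrac{t(d-sp)}{sp},&\beta\le0,\end{cases}\qquad
\kappa=\begin{cases}(1/p-1/q)_+,&\beta=0,\\0,&\beta\ne0.\end{cases}
$$
The embedding line is $\beta=0$, and there $\gamma=d/s$. Note that $\beta\le0$ forces $p<t<\infty$ and $sp<d$. Put
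$$
M_*(\varepsilon)=\begin{cases}\varepsilon^{-d/(2s)},&\beta>0,\\ \varepsilon^{-\gamma/2}\big(\log(1/\varepsilon)\big)^{(1+\gamma\kappa)/2},&\beta\le0.\end{cases}
$$

Constants in upper bounds depend only on $d,s,p,q,t,c_0,J,B,\omega,I$, the volume of $\mathcal M$, and the constant $C_0$ of Assumption 3 below. Constants and thresholds in lower bounds may also depend on $\mathcal M$ and its atlas in other ways.

**Theorem 1.** *Under Assumptions 1 and 2, there is $J_0=O(d)$ such that the following hold for each fixed $J\ge J_0$.*

*(i) For every $\varepsilon\in(0,1/2)$ there is $M\le C(D+M_*(\varepsilon))$ with*
$$
\sup_{f^*\in\mathcal B}\ \min_{f\in\mathcal C(M,J)}\|f-f^*\|_t\le\varepsilon. \tag{1}
$$

*(ii) For all sufficiently small $\varepsilon$, (1) implies $M\ge cM_*(\varepsilon)$.*

For $t=\infty$, this reduces the total depth in Liu et al. (2021, Theorem 1) from $\varepsilon^{-d/s}(D+\log(1/\varepsilon))$ to $D+\varepsilon^{-d/(2s)}$, under a weaker smoothness condition. The number of channels no longer depends on $D$. The bound on the output weights drops from $\exp(O(\log^2(1/\varepsilon)))$ to $1$.

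### 3.3 Statistical theory

**Assumption 3.** The pairs $(\mathbf x_i,y_i)\in\mathcal M\times\{-1,1\}$, $i\le n$, are i.i.d. with $\mathbf x\sim\mu$ and $\mathbb P(y=1\mid\mathbf x)=\eta(\mathbf x)$, where $\eta\in\mathcal B$. For a fixed $C_0>1$,
$$
\int|h|\,d\mu\le C_0\|h\|_t\quad\text{for all bounded measurable }h. \tag{2}
$$

Let $\mathcal P$ be the set of these distributions. For $t=\infty$, condition (2) is vacuous, as in Liu et al. (2021). For $t<\infty$, it bounds the density of $\mu$ in $L^{t/(t-1)}$. In particular, $t=1$ means a bounded density.

Let $\phi(z)=\log(1+e^{-z})$. The excess logistic risk is
$$
\mathcal E(f)=\mathbb E\phi(yf(\mathbf x))-\inf_g\mathbb E\phi(yg(\mathbf x))=\int\mathrm{kl}\big(\eta,\sigma(f)\big)\,d\mu ,
$$
where $\mathrm{kl}$ is the Kullback–Leibler divergence between Bernoulli laws. Define
$$
\psi(n)=\begin{cases}n^{-s/(s+d)},&\beta>0,\\ n^{-1/(1+\gamma)}(\log n)^{1+\kappa\gamma/(1+\gamma)},&\beta\le0.\end{cases}
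$$
For $t\in\{1,\infty\}$, this is the function in the introduction.

An *ERM* over a class is a measurable choice of minimizer of $\sum_i\phi(y_if(\mathbf x_i))$. Minimizers over $\mathcal C(M,J,R)$ exist by compactness. In the next three theorems, Assumptions 1–3 hold, $J\ge J_0$ is fixed, and $n$ is sufficiently large.

**Theorem 2.** *Let $N=n/\log n$, $R=\log n$ and $M=\lceil C_1(D+\sqrt{N\psi(N)})\rceil$, with $C_1$ a sufficiently large constant. Every ERM $\hat f_n$ over $\mathcal C(M,J,R)$ satisfies*
$$
\sup_{\mathcal P}\mathbb E\,\mathcal E(\hat f_n)\le C\Big(\psi\Big(\frac n{\log n}\Big)+\frac{D^2\log n}n\Big).
$$

Under the hypotheses of Liu et al. (2021, Theorem 2), the rate is $(\log n/n)^{s/(s+d)}$. Its exponent is at least twice theirs.

To remove the remaining logarithm, we average. Let the prior $\Pi$ choose $M,J\ge1$ with probability $2^{-M-J}$ and then draw all parameters uniformly from $[-1,1]$. Let $\Pi_i(df)\propto\exp(-\sum_{j\le i}\phi(y_jf(\mathbf x_j)))\,\Pi(df)$, and define $\bar f_n$ by
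$$
\sigma(\bar f_n(\mathbf x))=\frac1{n+1}\sum_{i=0}^n\int\sigma(f(\mathbf x))\,\Pi_i(df).
$$

Call the indices *exceptional* if $\beta=0$, $1<t<\infty$ and $q>p$ all hold.

**Theorem 3.** *We have*
$$
\sup_{\mathcal P}\mathbb E\,\mathcal E(\bar f_n)\le C\big(\psi(n)+D^2/n\big).
$$
*Unless the indices are exceptional, every estimator $\tilde f_n$ satisfies $\sup_{\mathcal P}\mathbb E\,\mathcal E(\tilde f_n)\ge c\psi(n)$. For exceptional indices, the lower bound holds with $n^{-s/(s+d)}\log n$ in place of $\psi(n)$.*

The difference between Theorems 2 and 3 is a property of ERM itself.

**Theorem 4.** *There is $c>0$ such that the following hold for all large $n$, uniformly in $M\ge1$ and $R>0$.*

*(i) If $t=\infty$, every ERM over $\mathcal C(M,J,R)$ satisfies*
$$
\sup_{\mathcal P}\mathbb E\,\mathcal E(\hat f_n)\ge c\,\psi(n/\log n).
$$

*(ii) If $t<\infty$, the indices are not exceptional and $R\le n$, then some ERM over $\mathcal C(M,J,R)$ satisfies the same inequality.*

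Theorems 2–4 are proved in Appendix A.

## 4 Proof of Theorem 1

The proof has five steps:

1. Decompose $f^*$ into local functions.
2. Approximate each local function by a piecewise polynomial with a short description.
3. Evaluate these polynomials by short ReLU programs.
4. Assemble the programs into one ConvResNet.
5. Prove the lower bound by a packing argument.

Lemmas 1–5 are proved in Appendix B.

### Step 1: Decomposition of $f^*$

Put $F_i=(f^*\rho_i)\circ\pi_i^{-1}$, so that $f^*=\sum_i(F_i\circ\pi_i)\mathbb 1_{U_i}$. To recognize the charts using only linear functionals, define
$$
N_i(\mathbf x)=\max_{l\ne i}\Big\langle\mathbf x-\mathbf c_i,\frac{\mathbf c_l-\mathbf c_i}{\|\mathbf c_l-\mathbf c_i\|_2}\Big\rangle,\qquad
\chi_i=\mathrm{clip}_{[0,1]}(2-N_i/\omega).
$$
On $B_\omega(\mathbf c_i)$ we have $N_i\le\omega$. A point of $\mathcal M\setminus U_i$ lies in some $B_\omega(\mathbf c_l)$ with $\|\mathbf c_l-\mathbf c_i\|_2\ge3\omega$, so $N_i\ge2\omega$ there. Hence
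$$
|f^*\rho_i|\le\chi_i\ \text{ on }\mathcal M,\qquad\chi_i=0\ \text{ on }\mathcal M\setminus U_i. \tag{3}
$$

### Step 2: Local piecewise polynomial approximation

Let $F$ be a translate of some $F_i$, supported in $[0,1]^d$. Let $m=2^{k_0d}$ be large, and put $\varepsilon_m=m^{-1/\gamma}\log^\kappa m$. We construct $\tilde F$ with
$$
\|F-\tilde F\|_{L^t([0,1)^d)}\lesssim\varepsilon_m. \tag{4}
$$
We may assume $p\le t$ and $p<\infty$. This is automatic if $\beta\le0$. Otherwise we lower $p$ while keeping $\beta>0$, which is allowed because $F$ has bounded support.

**• Code length.** If $v\in\mathbb Z^T$ has its nonzero entries at $j_1<\dots<j_S$, and $j_0=0$, put
$$
\ell(v)=\sum_{i=1}^S\big[\log_2(2(j_i-j_{i-1}))+\log_2(2|v_{j_i}|)\big].
$$
Suppose $\sum_j|v_j|^p\le E$. Then $S\le\min(T,E)$, and Jensen's inequality gives $\ell(v)\lesssim S\log(e^2TE/S^2)$. The right side increases for $S\le\sqrt{TE}$, so
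$$
\ell(v)\lesssim\min(T,E)\big(1+|\log(T/E)|\big). \tag{5}
$$
Number the level-$k$ cubes from $1$ to $2^{kd}$ by interleaving the binary digits of their coordinates. The descendants of a cube at any finer level then have consecutive numbers.

**• Multilevel expansion.** On each level-$k$ cube, let $P_k$ be a best $L^p$ approximation of $F$ by a polynomial of degree less than $r$ in each variable. Whitney's inequality, summed over the cubes, gives
$$
\|F-P_k\|_p\lesssim w_{r,p}(F,2^{-k})\qquad(0<p<\infty);
$$
see DeVore and Popov (1988). Equivalence of quasi-norms on the polynomial space gives $\|P_k\|_\infty\lesssim\|F\|_\infty\le1$.

Set $P_{-1}=0$. Let $a_k$ be the array of coefficients of $P_k-P_{k-1}$ in the monomials of the local coordinates $2^k\mathbf y-\lfloor2^k\mathbf y\rfloor$. For a sequence $(e_k)$ with $\|e\|_{\ell^q}\lesssim1$, we then have
$$
\|F-P_k\|_p\le2^{-ks}e_k,\qquad\|a_k\|_{\ell^p}\le2^{k(d/p-s)}e_k,\qquad\|a_k\|_{\ell^\infty}\lesssim1. \tag{6}
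$$
A level-$k$ piecewise polynomial with coefficients $a$ has $L^t$ norm $\asymp2^{-kd/t}\|a\|_{\ell^t}$.

**• The case $\beta>0$.** Take $K=\lceil k_0s/\beta\rceil$. By (6),
$$
\|F-P_K\|_t\lesssim\sum_{k>K}2^{-k\beta}\lesssim m^{-s/d}.
$$
For $t=\infty$ this holds at every point, since $F$ is continuous. With $\alpha=\beta/(2\theta+1)$, define
$$
E_k=\begin{cases}2^{kd}\,2^{(s+1)p(k_0-k)},&k\le k_0,\\ m\,2^{-\alpha(k-k_0)},&k_0<k\le K,\end{cases}
\qquad\delta_k=2^{k(d/p-s)}E_k^{-1/p}.
$$
Round $a_k/\delta_k$ toward zero to obtain an integer array $v_k$. Let $\tilde F$ be the sum over $k\le K$ of the piecewise polynomials with coefficients $\delta_kv_k$.

For $k\le k_0$, the rounding error is $O(\delta_k)=O(m^{-s/d}2^{-(k_0-k)})$. For $k>k_0$, each coefficient error is at most $\delta_k$ and at most the absolute value of the coefficient. The $L^t$ error at that level is therefore bounded by a constant times
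$$
2^{-kd/t}\delta_k^{1-p/t}\|a_k\|_{\ell^p}^{p/t}\lesssim2^{-k\beta}E_k^{-\theta}\le m^{-s/d}2^{-\beta(k-k_0)/2}.
$$
Summing proves (4).

Split $v_k$ into vectors $v_{k,\mathbf a}\in\mathbb Z^{2^{kd}}$, one for each monomial $\mathbf a$. Since $\|v_k\|_{\ell^p}^p\lesssim E_k$, (5) gives
$$
\sum_{k,\mathbf a}\sqrt{\ell(v_{k,\mathbf a})}\lesssim\sum_{k\le k_0}\sqrt{2^{kd}(1+k_0-k)}+\sum_{k>k_0}\sqrt{m2^{-\alpha(k-k_0)}(1+k-k_0)}\lesssim\sqrt m. \tag{7}
$$

**• The case $\beta\le0$.** Choose $K$ with $2^{K(d-sp)}\asymp m$. Now boundedness controls the tail:
$$
\|F-P_K\|_t\lesssim\|F-P_K\|_p^{p/t}\lesssim2^{-Ksp/t}\asymp m^{-1/\gamma}.
$$
Write $P_K=\sum_Qg_Q$, where $g_Q=(P_k-P_{k-1})\mathbb 1_Q$ for $Q$ of level $k\le K$. Put $b_Q=|Q|^{1/t}\|g_Q\|_\infty$. By (6), a geometric sum if $\beta<0$, or Hölder's inequality if $\beta=0$, yields
$$
\|b\|_{\ell^p}\lesssim\big\|(2^{-k\beta}e_k)_{k\le K}\big\|_{\ell^p}\lesssim2^{-K\beta}K^\kappa .
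$$

Keep the $m$ terms with the largest $b_Q$. We bound the rest by the usual argument for $m$-term approximation (Temlyakov, 1998). For a finite set $\Gamma$ of dyadic cubes, the sum $\sum_{Q\in\Gamma}|Q|^{-1/t}\mathbb 1_Q$ is pointwise at most a constant times its largest term. Its $L^t$ norm is thus $O(|\Gamma|^{1/t})$. Terms with ranks in $(2^im,2^{i+1}m]$ have $b_Q\le\|b\|_{\ell^p}(2^im)^{-1/p}$. Since $\theta>0$, the sum of the discarded terms has norm at most
$$
C\sum_{i\ge0}\|b\|_{\ell^p}(2^im)^{-\theta}\lesssim K^\kappa2^{-K\beta}m^{-\theta}\asymp\varepsilon_m .
$$
The last step uses $\beta+(d-sp)\theta=sp/t$.

Expand each retained polynomial in the global monomials $\mathbf y^{\mathbf a}$, and round its coefficients to multiples of $\xi=\varepsilon_m/(K+1)$. The resulting sum $\tilde F$ satisfies (4).

Each retained cube is an interval in the numbering of level $K$. So on the $j$-th level-$K$ cube, the coefficient of $\mathbf y^{\mathbf a}$ in $\tilde F$ is $\xi\sum_{i\le j}(v_{\mathbf a})_i$, where the integer vector $v_{\mathbf a}$ has at most $2m$ nonzero entries. Its dimension and entries are bounded by $m^C$. Hence
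$$
\sum_{\mathbf a}\sqrt{\ell(v_{\mathbf a})}\lesssim\sqrt{m\log m}. \tag{8}
$$

### Step 3: Implementation by ReLU programs

A *program* is a fixed list of assignments to real registers, which are initially zero. There are two kinds of assignment:

- $z\leftarrow u$ or $z\leftarrow u_+$, where $u$ is an affine function of the registers with coefficients and constant term in $[-1,1]$. This has cost $1$.
- $z\leftarrow\langle\mathbf v,\mathbf x\rangle$, where $\|\mathbf v\|_\infty\le1$. This has cost $D$.

Maxima, minima and clipping of registers cost $O(1)$. By repeated doubling, forming a constant $A$ or multiplying by it costs $O(\log(2+|A|))$.

**Lemma 1.** *A program with $k$ registers and cost $L$ is computed exactly by a network in $\mathcal C(CL,2k+5)$, where $C$ is universal.*

**Lemma 2.** *Let $A\ge2$. With $O(d)$ registers one can compute:*

*(a) the product of two numbers in $[-A,A]$ within $1/A$, at cost $O(\log A)$;*

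*(b) the logarithm on $[1/A,A]$ within $1/A$, at cost $O(\log^3A)$;*

*(c) for $k\le K$ and $0<\delta\le2^{-K}$, the number of the level-$k$ cube containing $\mathbf y\in[0,1)^d$ and the local coordinates of $\mathbf y$, at cost $O(K\log(1/\delta))$. The result is exact if $\mathbf y$ is* good*, meaning that no coordinate lies in $2^{-K}\mathbb Z+(-\delta,0)$.*

**Lemma 3.** *Let $v\in\mathbb Z^T$ and $A=\max(2,T,\|v\|_\infty)$. A program with $O(1)$ registers and cost $O(\sqrt{\ell(v)}+\log A)$ maps every $j\in\{0,\dots,T\}$ to $\sum_{i\le j}v_i$.*

Individual entries of $v$ are differences of two such sums. In both cases of Step 2, $K\asymp\log m$ and all numbers involved are at most $m^C$. Take $\delta=2^{-K}/(2d+1)$. We locate the cubes by Lemma 2(c), recover the coefficients by Lemma 3, and evaluate the monomials by Lemma 2(a). By (7) and (8), this computes $\tilde F$ within $\varepsilon_m$ at every good point. The cost is
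$$
O(\sqrt m)\ \text{ if }\beta>0,\qquad O(\sqrt{m\log m})\ \text{ if }\beta\le0, \tag{9}
$$
because the remaining operations cost $O(\log^3m)$. Terms are added one at a time, so $O(d)$ registers suffice.

### Step 4: Assembling the ConvResNet

We handle the bad points by a median, following Lu et al. (2021) and Siegel (2023). For $l=0,\dots,2d$, apply Steps 2 and 3 to $F_i(\cdot-l\delta\mathbf 1)$, and call the approximant $\tilde F_{i,l}$. Run its program at $\mathbf y+l\delta\mathbf 1$. Let $G_i(\mathbf y)$ be the median of the $2d+1$ outputs.

For $\mathbf y\in[1/4,3/4]^d$, each coordinate is bad for at most one $l$. At least $d+1$ shifted points are therefore good, and
$$
|G_i(\mathbf y)-F_i(\mathbf y)|\le\varepsilon_m+\max_l|\tilde F_{i,l}(\mathbf y+l\delta\mathbf 1)-F_i(\mathbf y)| .
$$
Define
$$
f(\mathbf x)=\sum_{i=1}^I\mathrm{clip}_{[-\chi_i(\mathbf x),\,\chi_i(\mathbf x)]}\,G_i(\pi_i(\mathbf x)).
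$$
By (3), the $i$-th term vanishes off $U_i$, and clipping does not increase its error on $U_i$. Thus (4) gives $\|f-f^*\|_t\lesssim\varepsilon_m$.

Computing all $\pi_i$ and $\chi_i$ costs $O(D)$. Choose $m\asymp\varepsilon^{-\gamma}\log^{\gamma\kappa}(1/\varepsilon)$ with a large enough constant. Then (9) and Lemma 1 prove part (i).

### Step 5: The lower bound

**Lemma 4.** *For $0<\delta<1$, the parameter cube of $\mathcal C(M,J)$ splits into at most $\exp\big(C(M+D+\log(1/\delta))^2\big)$ congruent subcubes such that networks from the same subcube differ by at most $\delta$ on $\mathcal M$.*

Fix a closed cube inside one chart and identify it with $[0,1]^d$. There $\nu$ is comparable to Lebesgue measure. Divide the cube into $m=2^{k_0d}$ dyadic *slots*. Divide slot $i$ into $T_i\ge8$ dyadic *cells* of level $k_i$.

Fix a smooth function with values in $[0,1]$, supported in the open unit cube and equal to $1$ on the concentric cube of half the side. Let $\Psi_Q$ be its rescaled copy on a cell $Q$, and let $Q^\circ$ be the inner cube of $Q$. A *configuration* $\mathbf Q=(Q_1,\dots,Q_m)$ selects one cell in each slot. Given heights $A_k\in(0,1]$, set
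$$
\eta_{\mathbf Q}=\sum_{i=1}^mA_{k_i}\Psi_{Q_i}. \tag{10}
$$

**Lemma 5.** *If $m_k$ slots have $k_i=k$, then*
$$
\|\eta_{\mathbf Q}\|_{B^s_{p,q}(\mathcal M)}\lesssim\big\|\big(2^{k(s-d/p)}A_km_k^{1/p}\big)_{k:\,m_k>0}\big\|_{\ell^q}.
$$

For large $m$ and a small constant $c$, choose the levels and heights as follows.

- If $\beta>0$, use the single level $k=k_0+3$ and $A_k=cm^{-s/d}$.
- If $\beta\le0$ and $\kappa=0$, use a single level with $2^{k(d-sp)}\asymp m$, and $A_k=c$.
- If $\kappa>0$, fix $\alpha>0$ with $1+2\alpha<t/p$. Distribute the slots evenly among the levels with $m^{1+\alpha}\le2^{kd}\le m^{1+2\alpha}$, and take $A_k=c\,2^{kd/t}m^{-1/p}\log^\kappa m$.

In the third case there are $\asymp\log m$ levels, and each contributes $O(c\log^{-1/q}m)$ to the sequence in Lemma 5. So $\eta_{\mathbf Q}\in\mathcal B$ in all three cases. Moreover, each bump has $L^t$ norm $\asymp m^{-1/t}\varepsilon_m$.

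Let $T=\min_iT_i$. A uniformly random configuration agrees with a given one in at least $m/2$ slots with probability at most $2^mT^{-m/2}$. Greedy selection thus gives at least $(T/4)^{m/2}$ functions (10) at mutual distance $\gtrsim\varepsilon_m$. When $\beta\le0$, we have $\log T\asymp\log m$. In every case, therefore, $m\log(T/4)\asymp M_*(\varepsilon_m)^2$.

Choose $m$ so that $\varepsilon_m\asymp\varepsilon$ and the mutual distances exceed $3\varepsilon$. Under (1), these functions have approximants in distinct subcubes of Lemma 4, applied with $\delta=\varepsilon$. Hence $M+D+\log(1/\varepsilon)\gtrsim M_*(\varepsilon)$, which proves part (ii). ∎

## 5 Conclusion

ConvResNets with a fixed number of channels and bounded weights encode bounded Besov functions on a manifold at the optimal order. This leads to the exact minimax rate for the excess logistic risk, including a sparse regime of discontinuous class probabilities. It also separates two ways of fitting the networks: averaging is minimax and adaptive, while empirical risk minimization loses a factor $\log n$ in sample size.

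We leave open the exact logarithm for the exceptional indices, and the endpoint $s=d/p$ under arbitrary input distributions. The results are statistical and give no efficient training algorithm.

# Supplementary Materials

## A Proofs of Theorems 2–4

### A.1 Basic definitions and tools

Put $\Phi(a,b)=a\log(a/b)-a+b=\int_b^a\log(u/b)\,du$. This function is nonnegative and convex in $b$, and
$$
\mathrm{kl}(a,b)=\Phi(a,b)+\Phi(1-a,1-b).
$$
If $a\le b$, then $\Phi(a,b)\le b-a$. If $a>b$, then $\Phi(a,b)\le(a-b)\log(a/b)$. For $b\in[\varepsilon,1-\varepsilon]$ and $\Delta=|a-b|$, it follows that
$$
\mathrm{kl}(a,b)\le\Delta\big(1+\log(1+\Delta/\varepsilon)\big). \tag{11}
$$
We write $p^*(y\mid\mathbf x)$ for the true conditional law and $p_f(y\mid\mathbf x)=e^{-\phi(yf(\mathbf x))}$. The loss $\phi$ is $1$-Lipschitz. All programs below use $O(d)$ registers, and $J_0$ is chosen large enough for all of them.

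**Proposition 1.** *For every large real $N$ and every distribution in $\mathcal P$, there is $f\in\mathcal C(M,J_0,\log N)$ with $M\lesssim D+\sqrt{N\psi(N)}$ and $\mathcal E(f)\lesssim\psi(N)$.*

*Proof.* Set $\varepsilon=\psi(N)$ if $\beta>0$, and $\varepsilon=\psi(N)/\log N$ otherwise. Then $1/N\le\varepsilon<1/2$ and $M_*(\varepsilon)^2\asymp N\psi(N)$.

If $\beta>0$, choose $\alpha\in(0,1]$ so that $\beta$ stays positive when $t$ is replaced by $t'=(1+\alpha)t$. This does not change $M_*$. If $\beta\le0$, let $t'=t$.

Section 4 provides a program that approximates $\eta$ within $\varepsilon$ in $L^{t'}$. Clip its output to $[\varepsilon,1-\varepsilon]$ and call the result $g$. Then $\Delta=|\eta-g|$ satisfies $\|\Delta\|_{t'}\le2\varepsilon$.

For $\beta\le0$, (2) and (11) give $\int\mathrm{kl}(\eta,g)\,d\mu\lesssim\varepsilon\log(1/\varepsilon)\lesssim\psi(N)$. For $\beta>0$, we also use $\log(1+u)\le u^\alpha/\alpha$ and obtain
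$$
\int\mathrm{kl}(\eta,g)\,d\mu\lesssim\|\Delta\|_t+\varepsilon^{-\alpha}\|\Delta\|_{t'}^{1+\alpha}\lesssim\varepsilon=\psi(N).
$$
By Lemma 2(b), a further cost $O(\log^3N)$ computes $\log g-\log(1-g)$ within $2/N$. Clip the result to $[-\log N,\log N]$ and apply Lemma 1. ∎

### A.2 Proof of Theorem 2

We use a Bernstein-type bound whose constant is linear in $R$, in the spirit of Zhang, Shi and Zhou (2024). For $|f|\le R$, the variable $Z_f=\log(p^*/p_f)$ satisfies
$$
Z_f\le R+1,\qquad\mathbb EZ_f=\mathcal E(f),\qquad\mathbb Ee^{-Z_f}\le1 .
$$
Let $H(z)=e^{-z}-1+z$ and $\lambda=1/(R+3)$. For $z\le0$, the power series gives $H(\lambda z)\le\lambda^2H(z)$. For $z\ge0$, we have $z^2/(2+z)\le H(z)\le z^2/2$. Hence $H(\lambda z)\le\lambda H(z)/2$ for all $z\le R+1$. Since $\mathbb EH(Z_f)\le\mathcal E(f)$,
$$
\mathbb Ee^{-\lambda Z_f}=1-\lambda\mathcal E(f)+\mathbb EH(\lambda Z_f)\le e^{-\lambda\mathcal E(f)/2}.
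$$

Apply Lemma 4 with $\delta=1/n$. Pick one $f_j\in\mathcal C(M,J,R)$ from each subcube that meets this class. Write $\bar Z_f$ for the sample mean of $Z_f$. By independence, $\mathbb E\exp\big(n\lambda(\mathcal E(f_j)/2-\bar Z_{f_j})\big)\le1$. Jensen's inequality then gives
$$
\mathbb E\max_j\big(\mathcal E(f_j)/2-\bar Z_{f_j}\big)\lesssim\frac{(R+3)(M+D+\log n)^2}n .
$$
The ERM is within $1/n$ of some $f_j$, and $\bar Z_{\hat f_n}\le\bar Z_f$ for every $f$ in the class. Therefore
$$
\mathbb E\,\mathcal E(\hat f_n)\le2\inf_{f\in\mathcal C(M,J,R)}\mathcal E(f)+\frac{C(R+3)(M+D+\log n)^2}n .
$$
Proposition 1 with $N=n/\log n$ completes the proof. ∎

### A.3 Proof of Theorem 3

**Upper bound.** Add an independent observation with index $n+1$. Convexity of $\mathrm{kl}$ and telescoping of the posterior predictive probabilities give
$$
\mathbb E\,\mathcal E(\bar f_n)\le\frac1{n+1}\,\mathbb E\log\frac{\prod_{i\le n+1}p^*(y_i\mid\mathbf x_i)}{\int\prod_{i\le n+1}p_f(y_i\mid\mathbf x_i)\,\Pi(df)} .
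$$
Fix $f_0\in\mathcal C(M,J)$. Restrict the integral to the subcube of Lemma 4 that contains $f_0$, with $\delta=1/n$. This subcube has prior mass at least $2^{-M-J}\exp(-C(M+D+\log n)^2)$, and $p_f\ge e^{-1/n}p_{f_0}$ on it. Thus, for every $M$,
$$
\mathbb E\,\mathcal E(\bar f_n)\le\inf_{f_0\in\mathcal C(M,J)}\mathcal E(f_0)+\frac{C(M+D+\log n)^2}n . \tag{12}
$$
Now apply Proposition 1 with $N=n$.

**Lower bound.** We use the functions (10), with cell sides $h_i=2^{-k_i}$ and heights $a_i=A_{k_i}$. For $w\ge0$, pair $\eta_{\mathbf Q}$ with the input distribution
$$
\mu_{\mathbf Q}=(1-mw)\nu+w\sum_{i=1}^m\nu(\,\cdot\mid Q_i^\circ).
$$

**Lemma 6.** *There is $c_*\in(0,1/2]$ with the following property. Suppose $\Lambda\ge1$, $c_1>0$ and, for all $i$,*
$$
\max(w,a_ih_i^d)\le\frac{c_*}n,\qquad a_i(h_i^d+w)\ge\frac{c_1}n,\qquad a_i\ge\frac{e^{2\Lambda}m}n .
$$
*Then the expected excess risk of any estimator, averaged over all $\mathbf Q$, is at least $c\Lambda m/n$. Here $c$ depends only on $c_1$ and the chart.*

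*Proof.* The hypotheses imply $m\le n$, so $mw\le1/2$. Let $g=\sigma(\tilde f_n)$ and $\zeta=\Lambda m/n$. The excess risk is at least $\int\Phi(\eta_{\mathbf Q},g)\,d\mu_{\mathbf Q}$. It suffices to show that each slot contributes $\gtrsim\Lambda/n$ on average.

Fix slot $i$ and the cells selected in all other slots. Let $\mathbb P_Q$ be the law of the sample when $Q_i=Q$. Changing $Q_i$ changes the law of one observation by at most $w+Ca_ih_i^d$ in total variation. For small $c_*$, any two laws $\mathbb P_Q$ are therefore within $1/4$.

Call a cell $Q$ *flagged* if the $\nu$-average of $g$ over $Q^\circ$ is at least $\zeta$. Let $\mathcal A_Q$ be the event that $Q$ is unflagged or that at least $T_i/4$ cells of the slot are flagged. For every sample, $\mathcal A_Q$ holds for at least three quarters of the cells $Q$. Comparing with one fixed $\mathbb P_{Q'}$ gives
$$
\frac1{T_i}\sum_Q\mathbb P_Q(\mathcal A_Q)\ge\frac34-\frac14=\frac12 .
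$$

Suppose $Q_i=Q$ and $\mathcal A_Q$ holds. If $Q$ is unflagged, Jensen's inequality bounds the loss on $Q^\circ$ from below by
$$
\mu_{\mathbf Q}(Q^\circ)\,a_i\big(\log(a_i/\zeta)-1\big)\gtrsim\frac{2\Lambda-\log\Lambda-1}n\ge\frac\Lambda n .
$$
Otherwise, at least $T_i/4-1\ge T_i/8$ flagged cells have $\eta_{\mathbf Q}=0$. Since $\Phi(0,g)=g$, their loss is $\gtrsim T_ih_i^d\zeta=\Lambda/n$. ∎

We apply Lemma 6 in three ways.

*The case $\beta>0$.* Take $w=0$ and $\Lambda=1$. Let all $T_i$ equal a fixed power $T$ of $2^d$ with $c_*T\ge e^2$, and let $a_i=c_*Tm/n$. Lemma 5 bounds the Besov norm by $Cm^{1+s/d}/n$. So $m\asymp n^{d/(s+d)}$, with a small constant, is admissible. The risk is $\gtrsim n^{-s/(s+d)}$.

*The case $\beta\le0$.* Put $d'=d-sp+sp/t\le d$. Use a single side $h$, the largest power of $1/2$ with $h^{d'}\le c_*/n$. Let $m$ be the largest power of $2^d$ not exceeding $h^{sp-d}$. Then
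$$
m/n\asymp h^{sp/t}\asymp n^{-1/(1+\gamma)} .
$$
Take $a_i=c$ and $w=c/n$. Lemma 5 bounds the Besov norm by $Cc$. By Hölder's inequality, $\mu_{\mathbf Q}$ satisfies (2) with constant
$$
1+Cwh^{-d}(mh^d)^{1-1/t}\le1+Cwh^{-d'}\le1+C'c .
$$
For small $c$, all these distributions belong to $\mathcal P$. Lemma 6 applies with $\Lambda\asymp\log n$ and gives risk $\gtrsim n^{-1/(1+\gamma)}\log n$. This is the claim when $\kappa=0$, and also for the exceptional indices.

*The case $\beta=0$, $t=1$, $q>p$.* Here $p=d/(s+d)<1$ and $s-d/p=-d$. Take $w=0$ and $m\asymp n^p(\log n)^{1-p/q}$. Distribute the slots evenly among the $\asymp\log n$ levels with $n^{(1+p)/2}\le2^{kd}\le n$, and set $A_k=c\,2^{kd}/n$. Then
$$
2^{k(s-d/p)}A_km_k^{1/p}\lesssim c\,(\log n)^{-1/q},
$$
so $\eta_{\mathbf Q}\in\mathcal B$ for small $c$. The ratio $A_kn/m$ is at least a positive power of $n$, so we may take $\Lambda\asymp\log n$. The risk is $\gtrsim n^{p-1}(\log n)^{2-p/q}=\psi(n)$. ∎

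### A.4 Proof of Theorem 4

Put $N=n/\log n$ and fix an ERM. If its maximal risk exceeds $\psi(N)$, there is nothing to prove. Suppose it does not.

**The output bound is large.** For $\eta=0$, every $f$ in the class has $\mathcal E(f)\ge\phi(R)\ge e^{-R}/2$. Hence $R\ge c\log n$.

**The network is deep.** For every distribution in $\mathcal P$, we have $\inf_{\mathcal C(M,J)}\mathcal E\le\psi(N)$. Apply (12) and the lower bound of Theorem 3 at sample size $n'=\lfloor aN\rfloor$:
$$
c\psi(n')\le\psi(N)+C(M+D+\log n)^2/n' .
$$
The ratio $\psi(n')/\psi(N)$ tends to $a^{-1/(1+\gamma)}$. A small fixed $a$ therefore gives $M^2\gtrsim N\psi(N)$.

Choose a power of two $V\asymp N\psi(N)$; note that $V=o(n)$. The two programs below cost $O(D+\sqrt V+\log^3n)$. We take the constant in $V$ small enough that, by Lemma 1, they define networks in $\mathcal C(M,J)$. It remains to exhibit a risk $\gtrsim V\log n/n\asymp\psi(N)$.

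**Proof of (i).** Some coordinate of $\mathbf x$ takes all values of a nondegenerate interval on $\mathcal M$. Choose $\mathbf z_1,\dots,\mathbf z_{V+1}\in\mathcal M$ at which this coordinate is equally spaced. The map $\mathbf z_j\mapsto j$ is then affine and costs $O(D+\log n)$. Let $\mu$ put mass $1/n$ on each of $\mathbf z_1,\dots,\mathbf z_V$ and the rest on $\mathbf z_{V+1}$. Let $\eta$ be a constant $\eta_0\in(0,1/2]$ that belongs to $\mathcal B$.

Let $a_j$ and $b_j$ count the positive and negative labels observed at $\mathbf z_j$. The empirical loss is $\sum_jL_j(f(\mathbf z_j))$, where $L_j(z)=a_j\phi(z)+b_j\phi(-z)$. Put $L_j^*=\min_{|z|\le R}L_j(z)$. With $\delta=n^{-2}$, the number
$$
u_j=\mathrm{clip}_{[-R,R]}\log\frac{a_j+\delta}{b_j+\delta}
$$
minimizes $L_j(z)+\delta(\phi(z)+\phi(-z))$ on $[-R,R]$. Compare it with a minimizer of $L_j$ on $[-R,R]$, clipped to $[-2\log n,2\log n]$. This gives
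$$
L_j(u_j)\le L_j^*+n^{-2}(a_j+b_j+2\log n+2).
$$

By Markov's inequality, the event $\mathcal G=\{\sum_{j\le V}(a_j+b_j)\le20V\}$ has probability at least $19/20$. On $\mathcal G$, both count vectors have code length $O(V+\log n)$. Lemmas 3 and 2(b) then give a network in $\mathcal C(M,J,R)$ whose value at each $\mathbf z_j$ is within $n^{-2}$ of $u_j$. The final clipping can be done at level $\min(R,4\log n)$, so its cost is small for every $R$.

Every minimizer does at least as well as this network. On $\mathcal G$, therefore,
$$
\sum_j\big[L_j(\hat f_n(\mathbf z_j))-L_j^*\big]\lesssim\frac{\log n}n ,
$$
and each summand is nonnegative. If $(a_j,b_j)=(0,1)$, it follows that
$$
\sigma(\hat f_n(\mathbf z_j))\le\phi(-\hat f_n(\mathbf z_j))\le e^{-R}+\frac{C\log n}n\le n^{-c}.
$$
Such an index $j\le V$ contributes at least $(c\eta_0\log n-\log2)/n$ to the excess risk. For each $j\le V$, the probability that $(a_j,b_j)=(0,1)$ and $\mathcal G$ holds is at least $1/(2e)-1/20>0$. Summing over $j$ proves (i).

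**Proof of (ii).** Take $\eta=0$ and $\mu=\nu$. By Sard's theorem and the coarea formula, some coordinate of $\mathbf x$ has a density bounded above and below on some interval. Choose $V$ consecutive subintervals of equal length, each with probability between $c/n$ and $1/n$. Let $v_j=1$ if $1<j<V$ and the $j$-th subinterval receives no sample point. Let $v_j=0$ otherwise. Then $\mathbb E\sum_jv_j\ge(V-2)/4$.

Rescale the union of the subintervals to $[0,1)$, and clip the rescaled coordinate to $[0,1-1/V]$. Compute its index $j$ by Lemma 2(c), in dimension one with $\delta=n^{-3}$. Use Lemma 3 to output $\mathrm{clip}_{[-R,R]}(2Rv_j-R)$. The index is correct outside a set of probability $O(n^{-2})$.

With probability $1-O(1/n)$, this network equals $-R$ at every sample point. It is then an empirical risk minimizer, since all labels are negative, and we let the ERM select it. Its excess risk is $\gtrsim(R/n)\sum_jv_j$. Taking expectations proves (ii). ∎

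## B Proofs of the lemmas in Section 4

### B.1 Proof of Lemma 1

The first channel keeps $\mathbf x$ unchanged. Each register $z$ is stored as the difference of the first-row entries of two channels. A block can add $u_+$ to the first of them, and either $(-u)_+$ or zero to the second. It thereby performs $z\leftarrow z+u$ or $z\leftarrow z+u_+$. These blocks use only the first tap of the filter, so the other rows do not interfere.

The choice $u=-z$ clears a register. With one spare register, an assignment of cost $1$ takes four blocks: compute into the spare, clear $z$, copy, and clear the spare.

To compute $\langle\mathbf v,\mathbf x\rangle$, let the difference of two further channels store a column $\mathbf g\in\mathbb R^D$. One block sets $\mathbf g=\mathbf x$. One block adds $g_{i+1}-g_i$ in every row $i$, which shifts the column up. Clear $z$, and alternate $z\leftarrow z+v_ig_1$ with this shift for $i=1,\dots,D$.

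All weights lie in $[-1,1]$, and the output layer reads one register. ∎

### B.2 Proof of Lemma 2

(a) Let $\tau(z)=1-|2z-1|$. On $[0,1]$, the function $z-\sum_{l=1}^k4^{-l}\tau^{\circ l}(z)$ is within $4^{-k}$ of $z^2$ (Yarotsky, 2017), and it costs $O(k)$. Rescale and use $4xy=|x+y|^2-|x-y|^2$.

(b) Let $k=\lceil\log_2A\rceil$. For $z\in[2^{-k},2^k]$,
$$
\log z=-k\log2+\sum_{i=-k}^{k-1}\log\mathrm{clip}_{[1,2]}(2^{-i}z).
$$
On $[1,2]$, the series $\log y=\log2-\sum_{l\ge1}(1-y/2)^l/l$ converges geometrically. Evaluate $O(k)$ terms by Horner's rule, using (a) with accuracy $2^{-Ck}$. Each of the $2k$ logarithms costs $O(k^2)$.

(c) Let $z$ be the remainder of a coordinate after fewer than $K$ binary digits have been removed. At a good point, $z\notin(1/2-\delta,1/2)$. So the next digit is
$$
b=\mathrm{clip}_{[0,1]}\big(1+(z-1/2)/\delta\big).
$$
Starting from $j=0$, cycle through the coordinates and update $z\leftarrow2z-b$ and $j\leftarrow2j+b$. After $k$ cycles, the cube has number $j+1$, and the remainders are the local coordinates. ∎

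### B.3 Proof of Lemma 3

We combine the division of a sparse code into short strings (Siegel, 2023) with the Cantor encoding of Siegelmann and Sontag (1995). Positions and values are stored at different scales. This lets each symbol be processed at constant cost with bounded weights. Assume $v\ne0$, and write $\ell=\ell(v)$ and $u=1/A$.

**The code.** The state $(z,g,a,o)$ holds a position, a gap, a value and an output. Seven symbols act on it:

- For $b\in\{0,1\}$, the symbol $\mathsf G_b$ performs $g\leftarrow2g+bu$.
- For $b\in\{0,1\}$, the symbol $\mathsf A_b$ performs $a\leftarrow2a+bu^2$.
- The symbols $\pm$ perform $z\leftarrow z-g$, then $o\leftarrow o\pm(a-(-z)_+)_+$, then $g,a\leftarrow0$.
- A blank does nothing.

The $i$-th *word* has three parts. It lists the binary digits of $j_i-j_{i-1}$ as symbols $\mathsf G_b$, then the digits of $|v_{j_i}|$ as symbols $\mathsf A_b$, then the sign of $v_{j_i}$. Digits are listed with the most significant first. Because $|v_{j_i}|u^2\le u$, this word maps
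$$
\big((j-j_{i-1})u,\,0,\,0,\,o\big)\ \longmapsto\ \big((j-j_i)u,\,0,\,0,\,o+u^2v_{j_i}\mathbb 1\{j\ge j_i\}\big).
$$
Each word has length $O(\log A)$, and the total length is at most $2\ell$. Group consecutive words into $O(\sqrt\ell)$ strings, padded with blanks to a common length $O(\sqrt\ell+\log A)$. Label the symbols $0,\dots,6$, and store a string $\lambda_1\lambda_2\cdots$ as the number $\sum_i2\lambda_i14^{-i}\in[0,1]$.

**Selecting a string.** Suppose string $b$ begins with word $i_b$ and has code $w_b$. Put
$$
J_b=j_{i_b-1},\qquad o_b=u^2\sum_{i<i_b}v_{j_i}.
$$
Given $j$, let $b$ be the last index with $J_b\le j$. Words in earlier strings have $j_i\le j$, and words in later strings have $j_i>j$. Running string $b$ from the state $((j-J_b)u,0,0,o_b)$ therefore ends with $o=u^2\sum_{i\le j}v_i$. Throughout this run the state stays in $[-1,1]^4$.

The numbers $w_b$, $uJ_b$ and $o_b$ are step functions of $j$ with values in $[-1,1]$. For integer $j$,
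$$
u\,\mathbb 1\{j\ge J_b\}=(uj-uJ_b+u)_+-(uj-uJ_b)_+ .
$$
So $u$ times each step function can be accumulated at cost $O(1)$ per string. One multiplication by $A$ removes the factor $u$. The selection costs $O(\sqrt\ell+\log A)$.

**Running the string.** If $w$ encodes the unread symbols and $\lambda_1$ is the first of them, then $14w\in[2\lambda_1,2\lambda_1+1]$. Hence
$$
e_\lambda=\big(1-\operatorname{dist}(14w,[2\lambda,2\lambda+1])\big)_+
$$
equals $\mathbb 1\{\lambda=\lambda_1\}$. The update $w\leftarrow14w-\sum_\lambda2\lambda e_\lambda$ removes the first symbol.

The seven candidate next states lie in $[-4,4]^4$. For $e\in\{0,1\}$ and $|y|\le4$,
$$
ey=(y+8e-4)_+-4e .
$$
We can thus form the sum of the candidates weighted by $e_\lambda$ at cost $O(1)$. After the last symbol, multiply $o$ by $A^2$. ∎

### B.4 Proof of Lemma 4

Let $A=2J+2$. By induction, the entries after $l$ blocks are bounded by $BA^l$. Suppose all parameters change by at most $\xi$ within the parameter cube. The largest change $\Delta_l$ of an entry after $l$ blocks satisfies
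$$
\Delta_{l+1}\le A\Delta_l+\xi BA^{l+1},
$$
so $\Delta_M\le\xi MBA^M$. The output then changes by at most $\xi\Gamma$, where $\Gamma=DJB(M+2)A^M$.

There are $M(2J^2+J)+DJ+1$ parameters. Cutting the range of each into $\lceil2\Gamma/\delta\rceil$ equal parts proves the lemma. ∎

### B.5 Proof of Lemma 5

Fix a chart $(U_i,\pi_i)$. Let $F_k$ be the level-$k$ part of $\eta_{\mathbf Q}$, multiplied by $\rho_i$ and written in this chart. It is smooth, and its support has measure $O(m_k2^{-kd})$. Its derivatives of order $l\le r$ are $O(A_k2^{kl})$. Hence
$$
w_{r,p}(F_k,u)\lesssim A_k(m_k2^{-kd})^{1/p}\min(1,2^ku)^r .
$$
Put $b_k=2^{k(s-d/p)}A_km_k^{1/p}$ and $\alpha=\min(s,r-s)>0$. For every integer $l$,
$$
2^{ls}w_{r,p}(F_k,2^{-l})\lesssim b_k2^{-\alpha|k-l|},\qquad\|F_k\|_p\lesssim2^{-ks}b_k .
$$
With $\lambda=\min(1,p,q)$, the $\lambda$-th powers of $w_{r,p}$ and of $\|\cdot\|_p$ are subadditive. Young's inequality in $\ell^{q/\lambda}$ now gives $\|\sum_kF_k\|_{B^s_{p,q}}\lesssim\|b\|_{\ell^q}$. Summing over the charts finishes the proof. ∎
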